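\documentclass[11pt,leqno]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\def\Ex{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cJ{\mathcal{J}}
\def\one{\mathbf{1}}

\begin{document}

\title{Calibrating the scan statistic under heteroscedasticity:\\
variance ratio vs.\ dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of an elevated mean on an unknown axis-parallel box in a
$d$-dimensional grid of $n$ independent Gaussian observations with known baseline. For equal
variances, scale-dependent critical values detect a box of volume $v$ once its standardized
mean reaches $\sqrt{2\log(en/v)}+O(1)$. We ask how much of this survives when the variances
are known but may differ by a factor $R$, in the worst case over the variances and the
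position of the box. For $d\ge2$ and $R\le v^{2/d}$ the detection boundary is
$\sqrt{2\log(en/v)+d\log R}+O(1)$, whereas on the line $R$ enters only through $\log\log R$.
We find the boundary up to an additive constant for all $v$ and $R$ if $d\le3$, and for
$R\le v^{2/d}$ and $R\ge v$ in every fixed dimension. For $d\ge4$ the range in between
remains open, apart from certain values of $R$. Once $R\ge v$, large boxes lose their
advantage over single cells in the plane, and for $d\ge3$ they need a larger standardized
mean. The lower bounds hold for all tests. They are attained by a Bonferroni scan whose
approximating set is adapted to the variances. A self-normalized version does not use the
variances and keeps its level for all independent symmetric errors. For Gaussian errors it
attains the boundary to first order, provided no single observation dominates and the
boundary grows faster than $\sqrt{\log\log n}$.
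\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y_i\ =\ f_i+\sigma_iZ_i,\qquad i\in\{1,\dots,m\}^d,\quad n:=m^d,
\end{equation}
where the $Z_i$ are i.i.d.\ $N(0,1)$, $\sigma_i>0$ and $f_i\ge0$. We want to test $f=0$
against the alternative that $f$ is elevated on some box $I$, i.e.\ on a product of $d$
intervals. Write $|I|$ for the number of cells in $I$, and
$\sigma^2(I):=\sum_{i\in I}\sigma_i^2$. The local statistic and its mean are
\begin{equation}\label{T}
T_I\ :=\ \frac{\sum_{i\in I}Y_i}{\sqrt{\sigma^2(I)}},\qquad\quad
\theta_I(f)\ :=\ \frac{\sum_{i\in I}f_i}{\sqrt{\sigma^2(I)}}.
\end{equation}

The case of equal variances is well understood. The traditional scan $\max_IT_I$ needs
$\theta_I(f)\approx\sqrt{2\log n}$ in every fixed dimension, see Arias-Castro et al.~(2005).
Critical values that depend on $|I|$ lower this to $\sqrt{2\log(en/|I|)}$, which is optimal.
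This idea is due to D\"umbgen and Spokoiny~(2001); see Chan and Walther~(2013) for intervals,
and Walther~(2010), Sharpnack and Arias-Castro~(2016), Datta and Sen~(2018) and K\"onig et
al.~(2020) for boxes. Walther and Perry~(2022) give three calibrations that come within an
additive constant of this threshold for $d=1$ and $|I|\le n^p$, $p<1$. The simplest is their
{\sl Bonferroni scan}, which applies a union bound to a sparse approximating set of windows.
They propose two extensions. Their Section~5.4 treats heteroscedastic data on the line by
self-normalization, and it recovers the homoscedastic threshold while allowing the variances
to grow polynomially. Their Section~6 suggests carrying the methodology over to the
multivariate setting, where the multiple testing problem is known to be no harder than on
the line.

We show that there is an unavoidable price for making both extensions at once, and we
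compute it. Here is the heuristic. Take a square of area $v$ with unit variances, cut off two
small opposite corners along staircases with $q$ steps each, and raise the variance there to
$R$. Consider a rectangle that fills most of the square and contains exactly one step of each
staircase. Its statistic $T_I$ is dominated by these two steps if $Rv/q^2\gg v$, so $q$ can
be almost $\sqrt R$. This gives about $q^2\approx R$ rectangles that nearly coincide as sets
but have to be tested separately. In $d$ dimensions the $2d$ faces of a cube form $d$ pairs,
each with its own staircase, and the multiple testing problem grows by a factor $R^{d/2}$.
Our main results are that no test escapes this factor as long as the staircases fit on the
grid, and that no arrangement of the variances produces a larger power of $R$. On the line
there are no corners, and the factor is only $\log R$.

Staircases of this kind are classical in computational geometry. They show that $N$ points
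in $\mathbb R^d$ can have of the order $N^d$ maximal empty boxes, which is the largest
possible order; see Naamad et al.~(1984), Kaplan et al.~(2008), Backer and Keil~(2010) and
Dumitrescu and Jiang~(2013). Those bounds do not give our exponent. A cube can hold $R$
pieces that each carry as much variance as the whole cube would at unit variance, which
suggests $R^d$. The improvement to $R^{d/2}$ rests on the fact that such pieces occupy
volume, and it requires a different counting argument.

The closest statistical work is Walther~(2022), which proves the univariate power guarantee
mentioned above for means that do not vary much on $I$ and leaves its optimality open.
Enikeeva et al.~(2018) let the variance jump together with the mean, and K\"ohne and
Mies~(2025) calibrate multiscale statistics for nonstationary time series. Both papers are
univariate. Walther~(2010) allows a nonuniform design in the plane, but assumes independent
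or weakly dependent marginals. We are not aware of an earlier result on how the detection
boundary for boxes depends on the variance ratio.

Section~\ref{lower} gives the lower bound. Section~\ref{upper} constructs a Bonferroni scan
that attains it, first for known variances and then with self-normalization.
Section~\ref{compare} expresses the results as realized exponents, and Section~\ref{other}
describes what is not covered. The proofs are in the Appendix.

\section{The variance ratio and the detection boundary}\label{lower}

We say that the variances have {\sl ratio at most $R$} if
$\max_i\sigma_i^2\le R\min_i\sigma_i^2$. For real $v\in[1,n]$ let $\cB_v$ be the set of boxes
with $v/2<|I|\le v$. The effective number of tests in $\cB_v$ will turn out to be
\begin{equation}\label{M}
M(v,R)\ :=\ \frac{en}{v}\,K(v,R).
\end{equation}
Here $K(v,R):=\min(\log(eR),v)$ if $d=1$, while for $d\ge2$
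\begin{equation}\label{K}
K(v,R):=\begin{cases}
R^{d/2}&\text{if }R\le v^{2/d},\\
\max(v,R^{4/3})&\text{if }v^{2/d}<R<v\text{ and }d=3,\\
v^{2-2/\kappa},\ \text{ where }R=v^{\kappa/d},&\text{if }v^{2/d}<R<v\text{ and }d\ge4,\\
v^{2-2/d}\min\bigl(\log(eR/v),\,v^{1/d}\bigr)&\text{if }R\ge v.
\end{cases}
\end{equation}
The pieces agree where they meet. Differentiating $\log K$ on each piece shows that $K$ is
nondecreasing in both arguments and that $K(v,aR)\le a^dK(v,R)$ for $a\ge1$. Moreover,
$1\le K\le v^{2-1/d}$, and $K\ge\min(R,v)$ if $d\ge2$.

Our upper bounds hold for all $d$, $v$ and $R$. The matching lower bound requires
\begin{equation}\label{cond}
d\le3,\quad\text{or}\quad R\le v^{2/d},\quad\text{or}\quad R\ge v,\quad\text{or}\quad
R=v^{k/d}\text{ for a divisor $k$ of $2d$}.
\end{equation}

\begin{Theorem}\label{thm1}
Let $0<\alpha<\beta<1$. There is a constant $b=b(d,\alpha,\beta)$ with the following
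property. For all $m$, $v\in[1,n]$ and $R\ge1$ that satisfy (\ref{cond}), there are variances
with ratio at most $R$ such that every level $\alpha$ test has power less than $\beta$
against some signal
\begin{equation}\label{prop}
f_i\ =\ \mu\,\sigma_i^2\,\one(i\in I),\qquad \mu\ge0,\quad I\in\cB_v,
\end{equation}
with $\theta_I(f)\ge\sqrt{2\log M(v,R)}-b$.
\end{Theorem}

The test may depend on $v$ and on the variances. If $d\ge2$ and $R\le v$, then the variances
in the proof take at most two values.

Signals of the form (\ref{prop}) arise in two standard ways. They are the Gaussian analogue
of an elevated relative risk in disease mapping, where both the excess count and its variance
are proportional to the population of a cell, see Kulldorff~(1997). They also describe a
{\sl constant} elevated mean. If we observe $\mu\one(i\in I)+\tau_iZ_i$ with known $\tau_i$,
then dividing by $\tau_i^2$ gives (\ref{prop}) with $\sigma_i=1/\tau_i$. The variance ratio
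is unchanged, and $\theta_I(f)=\mu(\sum_{i\in I}\tau_i^{-2})^{1/2}$ is the signal-to-noise
ratio of the best test for a known $I$.

\section{A Bonferroni scan that attains the boundary}\label{upper}

\subsection{An approximating set that depends on the variances}

A fixed grid of windows approximates a box in terms of volume, which is of little use if a
sliver of the box carries most of its variance. We therefore approximate in terms of weights
$w_i\ge0$. For a box with $w(I):=\sum_{i\in I}w_i>0$ let
$$
R_I\ :=\ \frac{\max_iw_i}{w(I)/|I|}
$$
be the ratio of the largest weight on the grid to the average weight in $I$.

\begin{Proposition}\label{approx}
There is a constant $C=C(d)$ such that for all weights and every integer $j\ge1$ there is a
collection $\cJ_j(w)$ of at most $Cj^Ce^j$ boxes with the following property. Every box $I$
with $w(I)>0$ and $M(|I|,R_I)\le e^j$ is contained in some $J\in\cJ_j(w)$ with
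$w(J)\le(1+1/j)\,w(I)$.
\end{Proposition}

This proposition is the main technical step. For $d\ge2$ and moderate $R_I$ we enlarge $I$
to a box whose faces have short binary expansions, paying a small price in weight for each
digit saved. A face then stops only where a heavy dyadic brick blocks it. This brick has a
large volume because the weights are bounded, so a few leading digits of the other faces
suffice to locate it, and with it the blocked face. Revealing the faces in a suitable order
shows that most digits are redundant.

\subsection{Known variances}

Put $w_i:=\sigma_i^2$ and call $\cJ_j=\cJ_j(w)$ the $j$th block. Thus windows are grouped by
their effective number rather than by their size. Since $M\le en^2$, only the blocks with
$j\le\lceil\log(en^2)\rceil$ are needed. The {\sl adapted Bonferroni scan} rejects if for
some nonempty block
\begin{equation}\label{test}
\max_{J\in\cJ_j}\ \frac{\sum_{i\in J}Y_i}{\sqrt{w(J)}}\ >\ c_j:=
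\sqrt{2\log\frac{j(j+1)\,\#\cJ_j}{\alpha}}.
\end{equation}

\begin{Theorem}\label{thm2}
Let $0<\alpha<\beta<1$. There is a constant $b=b(d,\alpha,\beta)$ such that for all $m$,
$R\ge1$ and all variances with ratio at most $R$, the adapted Bonferroni scan has level at
most $\alpha$, and it has power at least $\beta$ against every $f\ge0$ that satisfies
$$
\theta_I(f)\ \ge\ \sqrt{2\log M(|I|,R)}+b\qquad\text{for some box }I.
$$
\end{Theorem}

Let $\theta_{min}(\sigma,v)$ be the infimum of the $\theta>0$ for which some level $\alpha$
test has power at least $\beta$ against all $f\ge0$ with
$\max_{I\in\cB_v}\theta_I(f)\ge\theta$. Since $M(|I|,R)\le2M(v,R)$ for $I\in\cB_v$, the two
theorems give:

\begin{Corollary}\label{cor}
For fixed $d,\alpha,\beta$, and uniformly in all $m,v,R$ that satisfy (\ref{cond}),
$$
\sup_{\sigma:\ \text{ratio at most }R}\ \theta_{min}(\sigma,v)\ =\ \sqrt{2\log M(v,R)}+O(1).
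$$
\end{Corollary}

The test (\ref{test}) does not use $v$, so it attains this boundary on all scales at once.

\subsection{Unknown variances and self-normalization}

If the $Y_i$ are independent and symmetric about zero, then given the $|Y_i|$ their signs are
fair coin tosses. This well known argument gives self-normalized sums a sub-Gaussian tail,
see Efron~(1969) and Walther and Perry~(2022). It also allows the $|Y_i|$ to choose the
windows. So we define the {\sl self-normalized scan} by (\ref{test}) with $w_i:=Y_i^2$, both
in the denominator and in the blocks $\cJ_j(w)$.

\begin{Theorem}\label{thm3}
The self-normalized scan has level at most $\alpha$ whenever the $Y_i$ are independent and
symmetric about zero. Consider a sequence of models (\ref{model}) with fixed $d$,
$n\to\infty$, variance ratio at most $R=R_n$, and boxes $I=I_n$. Put
$\Lambda:=\log M(|I|,R)$ and assume
\begin{equation}\label{lind}
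\max_i\frac{f_i}{\sigma_i}\to0,\qquad
\max_{i\in I}\frac{\sigma_i^2}{\sigma^2(I)}\to0,\qquad
\frac{\Lambda}{\log\log n}\to\infty.
\end{equation}
If $\theta_I(f)\ge\sqrt{(2+\epsilon)\Lambda}$ for a fixed $\epsilon>0$, then the power tends
to 1.
\end{Theorem}

The signals constructed for Theorem~\ref{thm1} satisfy the first two conditions in
(\ref{lind}) whenever $\Lambda\to\infty$ and $v/\Lambda\to\infty$. In that case, and under
(\ref{cond}), the constant 2 cannot be lowered even by a test that knows the variances.

\section{Comparison with the homoscedastic case}\label{compare}

Walther and Perry~(2022) write the smallest detectable $\theta$ as $\sqrt{2e_n\log(en/v)}$
and call $e_n$ the {\sl realized exponent}. Their calibrations achieve $e_n\to1$ for equal
variances. By Corollary~\ref{cor}, if (\ref{cond}) holds and $n/v\to\infty$, then the best
exponent that can be guaranteed for all positions and all variances with ratio at most $R$ is
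$$
(1+o(1))\Bigl(1+\frac{\log K(v,R)}{\log(en/v)}\Bigr).
$$
Table~\ref{tab} shows its limit for $v=n^{1/2}$. For comparison, the traditional scan has
limiting exponent 2 on this scale when the variances are equal.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
Variance ratio $R$&$1$&$n^{1/6}$&$n^{1/3}$&$n^{3/8}$&$n^{1/2}$&unrestricted\\ \hline
$d=1$&1&1&1&1&1&2\\
$d=2$&1&4/3&5/3&7/4&2&5/2\\
$d=3$&1&3/2&2&2&7/3&8/3
\end{tabular}
\caption{The limit of the best guaranteed realized exponent for boxes of volume $n^{1/2}$.}
\label{tab}
\end{table}

On the line, with $v=n^p$ and $0<p<1$, the exponent 1 can be guaranteed if and only if
$\log\log(eR)=o(\log n)$. So one can go far beyond polynomial variance ratios, up to
$R=\exp(n^{o(1)})$, but no further. For $d\ge2$ the corresponding condition is $R=n^{o(1)}$.
At $R=v$ we have $M=en\,v^{1-2/d}$. Thus the gain from scale-dependent critical values is
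exactly used up in the plane, and for $d\ge3$ the boundary {\sl increases} with the size of
the window.

The same formulas give the worst-case exponent of effective dimension in the sense of
Arias-Castro et al.~(2005), which is the number $D$ with $\max_vM(v,R)=n^{D+o(1)}$. For
$R=n^\rho$ it equals 1 if $d\le2$ and $1+\min(\rho,1)/3$ if $d=3$. For even $d\ge4$ and
$\rho\le4/d$ it equals $1+d\rho/8$, which is attained at $v=R^{d/4}$, where (\ref{cond})
holds. For unrestricted variances $D=2-1/d$ in every dimension.

Theorem~\ref{thm1} also shows that normal tails of the individual $T_I$ are not enough to
make a penalty based on $|I|$ effective. Let $q$ be the null $(1-\alpha)$-quantile of
$\max_{I\in\cB_v}T_I$ for the variances of that theorem. The test that rejects above $q$ has
power at least $\Phi(\theta_I(f)-q)$, so $q\ge\sqrt{2\log M(v,R)}-O(1)$. Now take $v=n^{1/2}$
and either $d=2$, $R=v$, or $d=1$, $R=e^v$. Then $M=en$. Hence the Sharpnack-Arias-Castro
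calibration of Walther and Perry~(2022),
$$
\max_I\Bigl(T_I-\sqrt{2\log\bigl[\tfrac{en}{|I|}(1+\log|I|)^2\bigr]}\Bigr),
$$
has a null quantile of at least $(\sqrt2-1-o(1))\sqrt{\log n}$ when it is evaluated on all
boxes. This amount is added to the critical value on every scale, including the smallest.

\section{Other settings and open questions}\label{other}

For $d\ge4$ and $v^{2/d}<R<v$ we have not determined the boundary except at the values listed
in (\ref{cond}). Theorem~\ref{thm1}, applied with $v^{2/d}$ in place of $R$, and
Theorem~\ref{thm2} place the correct factor between $v$ and $K(v,R)$. The flat stretch
$v^{2/3}\le R\le v^{3/4}$ for $d=3$ suggests that the answer depends on how the $2d$ faces
can be split into groups.

Our results concern the worst case over the variances and over the position of the box. They
do not assert a penalty for every variance pattern, or for a box placed uniformly at random
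as in the simulations of Walther and Perry~(2022). The constants $b$ have not been optimized,
so Table~\ref{tab} is not a prediction for a given sample size. Finally, we have taken the
baseline to be known. The lower bound holds a fortiori for an unknown baseline, but we have
not extended the upper bounds to that case.

\appendix
\bigskip\bigskip
\noindent{\LARGE\bf Appendix}
\medskip

\noindent Throughout, $C$ denotes a constant that depends only on $d$ and may change from
line to line. A box has $2d$ faces, two for each axis.

\section{Proof of Theorem~\ref{thm1}}

We start with a truncated second moment bound. The technique is standard, see Ingster and
Suslina~(2003).

\begin{Lemma}\label{second}
Let $P(u,G,y)$, for $u\le S$, $G\le\gamma$ and $y\le U$, be disjoint nonempty sets of cells,
and put $H:=SU^\gamma$. Draw $u,y_1,\dots,y_\gamma$ independently and uniformly. Let the mean
of $Y_i$ be $\lambda\sigma_i^2/\sqrt{\sigma^2(P)}$ on each of the $\gamma$ sets
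$P=P(u,G,y_G)$, and zero elsewhere. If $c\ge0$ and
$0\le\lambda\le\sqrt{(2/\gamma)\log H}-c$, then every level $\alpha$ test has average power
at most
$$
\alpha+\gamma e^{-c^2/2}+2^{\gamma/2}e^{-c^2/4}.
$$
\end{Lemma}

\noindent{\sl Proof.} Put $\lambda_*:=\sqrt{(2/\gamma)\log H}$, $\delta:=e^{-c^2/2}$,
$\psi(x):=e^{\lambda x-\lambda^2/2}\one(x\le\lambda_*)$ and
$$
\widetilde W\ :=\ \frac1S\sum_u\prod_G\frac1U\sum_y\psi\bigl(T_{P(u,G,y)}\bigr).
$$
The likelihood ratio $W$ of the mixture is the same expression without the indicators. Under
the null hypothesis the $T_P$ are i.i.d.\ $N(0,1)$, so
$\Ex_0(W-\widetilde W)=1-\Phi(\lambda_*-\lambda)^\gamma\le\gamma\delta$. Further,
$\Ex_0\psi(T_P)\le1$ and
$$
\psi\ \le\ e^{\lambda_*^2/2-(\lambda_*-\lambda)^2/2}\ \le\ S^{1/\gamma}U\delta.
$$
Hence each average over $y$ has mean at most 1 and variance at most $S^{1/\gamma}\delta$. By
independence,
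$$
{\rm Var}_0\widetilde W\ \le\ \frac{(1+S^{1/\gamma}\delta)^\gamma-1}{S}\ \le\
(1+\delta)^\gamma-1\ \le\ 2^\gamma\delta.
$$
The claim follows because a level $\alpha$ test $\phi$ satisfies
$\Ex_0\phi W\le\alpha\,\Ex_0\widetilde W+({\rm Var}_0\widetilde W)^{1/2}
+\Ex_0(W-\widetilde W)$. $\Box$
\medskip

Write $K=K(v,R)$, $M=M(v,R)$, $\Lambda:=\log M$ and $\theta:=\sqrt{2\Lambda}-b$. If
$\theta\le0$, then the theorem holds with $\mu=0$. Otherwise $\Lambda>b^2/2$, so by taking
$b$ large we may assume $\Lambda\ge32d$.

\medskip\noindent{\sl Choice of parameters.} We choose a group size $k$, a number $q$ of
steps and a number $L$ of levels.
\begin{itemize}
\item[(i)] Let $d\ge2$ and $R\le v$. By (\ref{cond}) there is a divisor $k$ of $2d$ with
$2\le k\le d$ and $K=\min(R^{1/k},v^{1/d})^{2d-2d/k}$. Indeed, take $k=2$ if $R\le v^{2/d}$,
or if $d=3$ and $R\le v^{3/4}$; take $k=3$ if $d=3$ and $R>v^{3/4}$; otherwise take the $k$
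in (\ref{cond}). Put $q:=\lfloor\Lambda^{-3}\min(R^{1/k},v^{1/d})\rfloor$ and $L:=1$.
\item[(ii)] Let $d\ge2$ and $R>v$. Put $k:=d$, $q:=\lfloor\Lambda^{-3}v^{1/d}\rfloor$ and,
if $q\ge2$, $L:=\lfloor\min(q/2,\log R/\log v)\rfloor$.
\item[(iii)] Let $d=1$. Put $k:=1$, $q:=\lfloor\Lambda^{-3}K\rfloor$ and
$L:=\lfloor q/2\rfloor$.
\end{itemize}
We will apply Lemma~\ref{second} to a system of sets with
\begin{equation}\label{H}
H\ \ge\ M/(C\Lambda^C).
\end{equation}

If $q<2$, then $K\le(2\Lambda^3)^{2d}$ in all three cases, and equal variances suffice.
Lengthening one side of a box by one cell at most doubles its volume, so $\cB_v$ is not
empty. Any of its members has $S\ge2^{-d}n/v$ disjoint translates in the grid. These sets
satisfy (\ref{H}) with $\gamma=U=1$, and for $\lambda:=\theta$ the signals of
Lemma~\ref{second} have the form (\ref{prop}) with $\theta_I(f)=\theta$.

Now let $q\ge2$ and put $\Gamma:=(\Lambda^3q)^k$. Then
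\begin{equation}\label{par}
1\le L\le q/2,\qquad q\le\Lambda^{-3}v^{1/d},\qquad\Gamma^L\le R,\qquad
Lq^{2d-2d/k}\ge K/(C\Lambda^C).
\end{equation}
In case (i) this is immediate. In case (ii) it follows from $\Gamma\le v$,
$\log v\le\log K\le\Lambda$ and $\log(eR/v)\le\log R$. In case (iii) we have
$\Gamma\le K\le e^\Lambda$, so $L\log\Gamma\le K/(2\Lambda^2)\le K-1\le\log R$, and the other
claims are immediate.

\medskip\noindent{\sl The variances.} Put $s:=\lfloor v^{1/d}\rfloor$ and
$a:=\lfloor s/(8dq)\rfloor$. By (\ref{par}) we have $s\ge\Lambda^3q/2\ge16d$. Hence
$s^d\ge\frac{15}{16}v$ and $a\ge s/(16dq)\ge\Lambda^2$. Place
$\lfloor m/s\rfloor^d\ge2^{-d}n/v$ disjoint cubes with side $s$ in the grid, and do the
following in each of them.

List the lower faces for the axes $1,\dots,d$, followed by the upper faces in the same order.
Cut this list into $\gamma:=2d/k$ consecutive groups of size $k$. Since $k\le d$, the faces
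in a group belong to different axes. For a cell $i$ and a face $h$, let $y_h(i)$ be the
number of cells between $i$ and $h$, divided by $a$ and rounded down. Since $qa\le s/(8d)$,
no cell has $y_h(i)<q$ for two opposite faces. For a group $G$ and $z\in\{0,\dots,q-1\}^G$
define the {\sl patch}
$$
P(G,z)\ :=\ \{i:\ y_h(i)=z_h\text{ for }h\in G,\quad y_h(i)\ge q\text{ for }h\notin G\}.
$$
The patches are disjoint, and each has
$$
N\ :=\ a^k(s-2qa)^{d-k}\ \ge\ \tfrac34\,s^d(16dq)^{-k}
$$
cells. Call $\ell:=q-\sum_{h\in G}z_h$ the {\sl level} of the patch. Put
$\sigma_i^2:=\Gamma^\ell$ on the patches with level $\ell\in\{1,\dots,L\}$, and
$\sigma_i^2:=1$ on all other cells of the grid. The variance ratio is at most
$\Gamma^L\le R$.

For each group and each $\ell\in\{1,\dots,L\}$ there are $\binom{q-\ell+k-1}{k-1}$ patches
with level $\ell$. This is at least $U:=\lceil(q/2)^{k-1}/(k-1)!\rceil$, and we retain $U$ of
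them. Let $u$ run over the $S=\lfloor m/s\rfloor^dL$ pairs consisting of a cube and a level.
Then $H=SU^\gamma\ge(n/v)Lq^{2d-2d/k}/C$, so (\ref{H}) follows from (\ref{par}).

\medskip\noindent{\sl The signals.} Choose a cube, a level $\ell$, and one retained patch of
that level for each group. Together these patches specify $z_h$ for all $2d$ faces. Let $I$
be the box consisting of the cells in the cube with $y_h(i)\ge z_h$ for all $h$. Then
$v\ge|I|\ge(s-2qa)^d\ge\frac34s^d>v/2$, so $I\in\cB_v$.

A patch $P(G,z')$ lies in $I$ if $z'_h\ge z_h$ for all $h\in G$, and it is disjoint from $I$
otherwise. So $I$ contains the $\gamma$ chosen patches, and every other cell of $I$ has
variance at most $\Gamma^{\ell-1}$. Put $\lambda:=\theta/\sqrt\gamma$ and
$$
f_i\ :=\ \frac{\lambda}{\sqrt{N\Gamma^\ell}}\ \sigma_i^2\,\one(i\in I).
$$
Then $\theta_I(f)\ge\lambda\sqrt\gamma=\theta$. The restriction $f'$ of $f$ to the chosen
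patches is the signal in Lemma~\ref{second}, and
$$
\sum_i\frac{(f_i-f_i')^2}{\sigma_i^2}\ \le\ \frac{\lambda^2s^d}{N\Gamma}\ \le\
2\Lambda\cdot\frac43\Bigl(\frac{16d}{\Lambda^3}\Bigr)^k\ \le\ \frac2\Lambda.
$$
By Pinsker's inequality, the powers of a test against $f$ and $f'$ differ by at most
$\Lambda^{-1/2}$.

\medskip\noindent{\sl Conclusion.} Whether $q<2$ or $q\ge2$, (\ref{H}) gives
$\sqrt{2\log H}\ge\sqrt{2\Lambda}-C_1$ with $C_1=C_1(d)$. So for $b\ge C_1$,
Lemma~\ref{second} applies with $c=(b-C_1)/\sqrt\gamma$. The average power against the
signals $f$ is at most
$$
\alpha+\gamma e^{-c^2/2}+2^{\gamma/2}e^{-c^2/4}+\Lambda^{-1/2}.
$$
Since $\gamma\le2d$ and $\Lambda>b^2/2$, this is less than $\beta$ if
$b=b(d,\alpha,\beta)$ is large enough. $\Box$
\medskip

For the remark after Theorem~\ref{thm3}, note that these signals satisfy
$f_i^2/\sigma_i^2\le2\Lambda/N$ and $\sigma_i^2/\sigma^2(I)\le1/N$ on $I$. Here
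$N\ge a\ge\Lambda^2$ if $q\ge2$, and $N:=|I|>v/2$ if $q<2$.

\section{Proof of Proposition~\ref{approx}}

The following lemma supplies the order in which the faces will be revealed. Part (a) adapts
the random ordering proof of the Caro--Wei bound for independent sets, see Alon and
Spencer~(2016).

\begin{Lemma}\label{order}
Consider a directed graph on the $2d$ faces in which each face $g$ has exactly one arc
$g\to h$ to a face of each of the other $d-1$ axes, and no further outgoing arcs. Let
$l_1,\dots,l_d\ge0$ have sum $V$, and write $l_h$ for the number that belongs to the axis of
$h$. Let $(a_{gh})$ be a matrix with $a_{gh}=0$ unless $h=g$ or $g\to h$, and with
$$
0\le a_{gh}\le a_{hh}\le l_h\quad\text{for all }g,h,\qquad\quad
\sum_ha_{gh}\le r\quad\text{for all }g.
$$
The {\sl cost} of a linear order $\prec$ of the faces is $\sum_h\max_{g\prec h}a_{gh}$, where
an empty maximum is zero.
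\begin{itemize}
\item[(a)] For every real $\kappa\ge2$ some order has cost at most
$(2-4/\kappa)V+2dr/\kappa^2$.
\item[(b)] If $d=3$, then some order has cost at most $\max(V,4r/3)$.
\end{itemize}
\end{Lemma}

\noindent{\sl Proof.} (a) Take a uniformly random order. For $x\ge0$ let $N_h(x)$ be the
number of faces $g$ with $a_{gh}>x$. If $N_h(x)\ge1$, then $h$ is one of these faces, and
$\max_{g\prec h}a_{gh}>x$ holds exactly when $h$ is not the first among them. This has
probability
$$
1-\frac1{N_h(x)}\ \le\ 1-\frac2\kappa+\frac{N_h(x)}{\kappa^2}.
$$
If $N_h(x)=0$, then the probability is zero, and the right-hand side is still an upper bound
because $\kappa\ge2$. Integrate over $x\in[0,l_h]$ and sum over $h$. This shows that the
expected cost is at most $2V(1-2/\kappa)+\kappa^{-2}\sum_{g,h}a_{gh}$, which gives (a).

(b) Suppose that a set $F$ of faces meets every directed cycle. Order the other faces so that
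all arcs among them point backwards, and put $F$ last. Only the faces in $F$ contribute, so
the cost is at most $\sum_{h\in F}l_h$.

We may assume $l_1\ge l_2\ge l_3$. In the subgraph on the four faces of the axes 1 and 2,
each face has exactly one outgoing arc. So the cycles of this subgraph are disjoint, and each
contains a face of axis~2. If there is only one cycle, let $F$ consist of such a face and
both faces of axis~3. The cost is at most $l_2+2l_3\le V$.

Otherwise there are two cycles $g_1\leftrightarrow g_2$ and $g_1'\leftrightarrow g_2'$, where
the subscript gives the axis. Then no arc joins $g_1$ and $g_2'$, and none joins $g_1'$ and
$g_2$. Let $h$ be a face of axis~3. If $\{g_1,g_2',h\}$ or $\{g_1',g_2,h\}$ contains no
cycle, let $F$ be its complement, which again gives cost at most $V$. If both contain a
cycle, then $h$ forms a 2-cycle with one of $g_1,g_2'$ and with one of $g_1',g_2$. Since $h$
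has only one arc to each axis, these two partners are $\{g_1,g_2\}$ or $\{g_1',g_2'\}$. The
two faces of axis~3 cannot have the same partners, since each partner has only one arc to
axis~3. So in the only remaining case the graph consists of two complete triangles. These use
up all arcs, and the cost is the sum of the costs of the triangles.

Label the faces of a triangle $1,2,3$ so that $a_{11}\ge a_{22}\ge a_{33}$. The order $1,2,3$
has cost at most $a_{22}+a_{33}\le2a_{22}$. Alternatively, write $\{1,2\}=\{g,h\}$ with
$a_{g3}\ge a_{h3}$. The order $g,h,3$ has cost $a_{gh}+a_{g3}\le r-a_{gg}\le r-a_{22}$. Since
$\min(2a_{22},r-a_{22})\le2r/3$, the two triangles can be ordered with total cost at most
$4r/3$. $\Box$
\medskip

We turn to the proposition. We may assume $\max_iw_i=1$. Identify each cell with a unit cube,
so that the grid is $(0,m]^d$, and regard $w$ as a measure on $\mathbb R^d$ with density at
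most 1 that vanishes outside the grid. The approximating boxes may protrude from the grid;
they are intersected with it at the end. Ties in the choices below are broken in some fixed
way.

\medskip\noindent{\sl Step 1: Localization.} Let $I$ be a box with $w(I)>0$ and
$M(|I|,R_I)\le e^j$. Its {\sl shape} is $(s_1,\dots,s_d)$, where $s_\nu$ is the smallest
power of two that is at least the $\nu$th side length. Since $n/|I|\le e^j$, we have
$me^{-j}\le s_\nu<2m$. So there are at most $Cj^d$ shapes.

Choose as {\sl anchor} of $I$ a point $o$ in its closure such that each $o_\nu$ is a multiple
of $\lceil s_\nu/2\rceil$. For a given shape there are at most $4^dn/\prod_\nu s_\nu$
anchors. Given the shape and the anchor, a box is described by the distances
$x_h\in\{0,\dots,s_h\}$ of its faces from the anchor. Here $s_h$ is the $s_\nu$ for the axis
of $h$.

Fix a shape and an anchor, and consider the class of all boxes $I$ as above that belong to
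them. If it is not empty, choose a member that maximizes $R_I$. For the rest of this proof
let $v$ be its volume, $R$ its value of $R_I$, and $K:=K(v,R)$. Then $M(v,R)\le e^j$ and
$v\le\prod_\nu s_\nu\le2^dv$, and every $I$ in the class satisfies
\begin{equation}\label{range}
2^{-d}v/R\ \le\ w(I)\ \le\ 2^dv.
\end{equation}
We will approximate the class with at most $Cj^CK$ boxes. Since
$K\le e^j\prod_\nu s_\nu/n$, summing over anchors and shapes then proves the proposition.

Let $t=t(I)$ be the integer power of two with $t\le w(I)<2t$. By (\ref{range}) it takes at
most $C\log(eR)$ values.

\medskip\noindent{\sl Step 2: The cases $d=1$ and $R>v$.} We may assume that $s_1$ is the
largest $s_\nu$, so $s_1\ge v^{1/d}$. Fix the faces of the other axes, which can be done in
at most $C(v/s_1)^2$ ways. Let $x_-,x_+$ be the distances of the two remaining faces.
Splitting $I$ at the anchor gives $w(I)=A_-(x_-)+A_+(x_+)$ with nonnegative nondecreasing
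functions $A_\pm$ on $\{0,\dots,s_1\}$. Since $w(I)$ is within a factor 2 of a value of $A_-$
or $A_+$, the number of values of $t$ is also at most $Cs_1$.

Given $t$, increase each of $x_\pm$ as far as possible within $\{0,\dots,s_1\}$ without
changing $\lfloor2jA_\pm(x_\pm)/t\rfloor$. This adds weight at most $t/j\le w(I)/j$, and it
produces at most $(4j)^2$ different boxes. So the total number of boxes is at most
$$
Cj^2\Bigl(\frac v{s_1}\Bigr)^2\min(\log(eR),s_1)\ \le\
Cj^2v^{2-2/d}\min(\log(eR),v^{1/d}).
$$
For $d=1$ this is $Cj^2K$. For $d\ge2$ and $R>v$ we have $ev\le eK\le e^j$. Hence
$\log(eR)\le\log(eR/v)\log(ev)\le j\log(eR/v)$, and the number is at most $Cj^3K$.

\medskip\noindent{\sl Step 3: The approximating box for $d\ge2$ and $R\le v$.} Now
$R\le K\le e^j$. So $t$ takes at most $Cj$ values, and we fix one of them. Put
$$
p:=\lceil\log_2(4d\,8^djR)\rceil\le Cj,\qquad
\eta:=\frac t{4djp},\qquad \eta':=\frac\eta{(2p+2)^{d-1}}.
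$$
The {\sl depth} of a face $h$ is the smallest integer $a\ge0$ such that $x_h$ is a multiple
of $2^{-a}s_h$. It is at most $\log_2s_h$. Rounding every $x_h$ of $I$ up to a multiple of
$2^{-p}s_h$ adds volume, and hence weight, at most $d4^d2^{-p}v$. By (\ref{range}) this is at
most $t/(2j)$.

Among all boxes $J\supset I$ with integer distances $x_h\le s_h$ and all depths at most $p$,
choose one that minimizes
\begin{equation}\label{pen}
w(J)+\eta\sum_h{\rm depth}_h(J).
\end{equation}
Comparison with the rounded box gives
$$
w(J)\ \le\ w(I)+\frac t{2j}+2dp\,\eta\ =\ w(I)+\frac tj.
$$
So $J$ approximates $I$ as required, and $w(J)\le3t$. It remains to count the boxes $J$ that
arise in this way. From now on $x_h$ refers to $J$, and $a_{hh}$ denotes its depth.

\medskip\noindent{\sl Step 4: Blocking bricks.} Let $g$ be a face with $a_{gg}\ge1$. Then
$x_g$ is an odd multiple of the integer $2^{-a_{gg}}s_g$. Moving $g$ outwards by this amount
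keeps $x_g\le s_g$ and lowers the depth. Since $J$ minimizes (\ref{pen}), the slab that this
move would add has weight at least $\eta$.

Write $x_h^{(a)}$ for $x_h$ rounded down to a multiple of $2^{-a}s_h$. The binary expansion
of $x_h/s_h$ partitions $(0,x_h]$ into at most $p+1$ intervals of the form
\begin{equation}\label{dyad}
\bigl(x_h^{(a)}-2^{-a}s_h,\ x_h^{(a)}\bigr],\qquad 0\le a\le a_{hh}.
\end{equation}
Apply these partitions on both sides of the anchor, along each axis other than that of $g$.
This cuts the slab into at most $(2p+2)^{d-1}$ boxes, which we call bricks. One of them,
$P_g$, has weight at least $\eta'$.

Along each of the other axes, $P_g$ is an interval (\ref{dyad}) for one face $h$ and one
index $a$. Draw the arc $g\to h$ and put $a_{gh}:=a$. Set the remaining off-diagonal entries
in row $g$ to zero. If $a_{gg}=0$, set the whole row to zero and draw an arbitrary arc from
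$g$ to each other axis.

We have $a_{gh}\le a_{hh}\le\log_2s_h$. Moreover, the volume of $P_g$ is at least its weight,
so $2^{-\sum_ha_{gh}}\prod_\nu s_\nu\ge\eta'$. Hence
\begin{equation}\label{rows}
\sum_ha_{gh}\ \le\ r:=\log_2\frac{2^dv}{\eta'}\quad\text{for all }g,
\qquad\text{where}\quad 1\le2^r\le Cj^CR
\end{equation}
by (\ref{range}). There are at most $C(p+1)^{4d^2}\le Cj^C$ possibilities for the arcs and
the matrix. Fix one of them.

\medskip\noindent{\sl Step 5: Counting.} Fix an order $\prec$ of the faces and put
$b_h:=\max_{g\prec h}a_{gh}$. There are at most $\prod_h(2^{b_h}+1)\le4^d2^{\sum_hb_h}$
possibilities for the numbers $x_h^{(b_h)}$. Given these, we recover the $x_g$ in the order
$\prec$, with few choices for each.

If $a_{gg}=0$, then $x_g=x_g^{(b_g)}$ is known. Otherwise consider an arc $g\to h$. If
$h\prec g$, then $x_h$ has already been recovered. If $g\prec h$, then $b_h\ge a_{gh}$. In
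both cases $x_h^{(a_{gh})}$ is known. By (\ref{dyad}), the cross-section of $P_g$ is
therefore known.

Consider the column of bricks with this cross-section and with thickness $2^{-a_{gg}}s_g$
that starts level with the anchor and runs towards the face $g$. It contains $P_g$. All
bricks before $P_g$ lie in $J$, so at most $3t/\eta'$ of them have weight at least $\eta'$.
Thus $P_g$ is among the first $3t/\eta'+1\le Cj^C$ bricks in the column that have weight at
least $\eta'$. The choice of $P_g$ determines $x_g$.

It follows that the number of boxes $J$ is at most $Cj^C2^{\sum_hb_h}$, and $\sum_hb_h$ is
the cost of the order. We apply Lemma~\ref{order} with $l_\nu=\log_2s_\nu$, so that
$2^V\le2^dv$, and use (\ref{rows}). Part (a) with $\kappa=2$ bounds the number by
$Cj^CR^{d/2}$. For $d=3$, part (b) bounds it by $Cj^C\max(v,R^{4/3})$. If $R=v^{\kappa/d}$
with $2\le\kappa\le d$, then part (a) bounds it by
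$$
Cj^Cv^{2-4/\kappa}R^{2d/\kappa^2}\ =\ Cj^Cv^{2-2/\kappa}.
$$
By (\ref{K}), one of these bounds equals $Cj^CK$. $\Box$

\section{Proofs of Theorems~\ref{thm2} and~\ref{thm3}}

If $w_i=\sigma_i^2$, then under the null hypothesis each statistic in (\ref{test}) is
standard normal, so it exceeds $c_j$ with probability at most $e^{-c_j^2/2}$. If $w_i=Y_i^2$
and the $Y_i$ are independent and symmetric, condition on the $|Y_i|$. This fixes the blocks
and the $c_j$, and Hoeffding's inequality gives the same bound. In both cases the level is at
most $\sum_j\alpha/(j(j+1))\le\alpha$. By Proposition~\ref{approx} there is a constant
$b_0=b_0(d,\alpha)\ge0$ with
\begin{equation}\label{crit}
c_j\ \le\ \sqrt{2j}+b_0\qquad\text{for all $j$ and all weights}.
\end{equation}

For the power in Theorem~\ref{thm2}, put $\Lambda:=\log M(|I|,R)$ and
$j:=\lceil\Lambda\rceil$. Since $R_I\le R$, there is a $J\in\cJ_j$ with $J\supset I$ and
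$\sigma^2(J)\le(1+1/j)\sigma^2(I)$. As $f\ge0$, the statistic $T_J$ is normal with variance 1
and mean at least $\theta_I(f)/\sqrt{1+1/j}$. Put $z:=|\Phi^{-1}(\beta)|$. By (\ref{crit}),
$$
\sqrt{1+1/j}\ (c_j+z)\ \le\ \sqrt{2j+2}+\sqrt2(b_0+z)\ \le\ \sqrt{2\Lambda}+2+\sqrt2(b_0+z).
$$
So Theorem~\ref{thm2} holds with $b:=2+\sqrt2(b_0+z)$.

For the power in Theorem~\ref{thm3}, let $w_i=Y_i^2$. By Chebyshev's inequality, the second
condition in (\ref{lind}) gives $\sum_{i\in I}\sigma_i^2Z_i^2/\sigma^2(I)\to1$ in
probability. The first condition gives $\sum_{i\in I}f_i^2=o(\sigma^2(I))$. By the triangle
inequality in $\ell^2$ it follows that $w(I)/\sigma^2(I)\to1$ in probability. Hence
\begin{equation}\label{hat}
\widehat T_I\ :=\ \frac{\sum_{i\in I}Y_i}{\sqrt{w(I)}}\ =\
\bigl(\theta_I(f)+O_p(1)\bigr)(1+o_p(1))\ \ge\ (1+o_p(1))\sqrt{(2+\epsilon)\Lambda}.
\end{equation}
With probability tending to one we also have $\max_iY_i^2\le3\max_i\sigma_i^2\log n$, and
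therefore $R_I\le4R\log n$. Put $j:=\lceil\log M(|I|,4R\log n)\rceil$. Then
$\Lambda\le j\le\Lambda+d\log(4\log n)+1$, so $j/\Lambda\to1$ by the third condition in
(\ref{lind}).

On the event $R_I\le4R\log n$ there is a $J\in\cJ_j(w)$ with $J\supset I$ and
$w(J\setminus I)\le w(I)/j$. Both the event and $J$ are functions of the $|Y_i|$. Given the
$|Y_i|$, the $Y_i$ are independent with means $|Y_i|\tanh(f_i|Y_i|/\sigma_i^2)\ge0$ and
variances at most $w_i$. By Chebyshev's inequality,
$\sum_{i\in J\setminus I}Y_i\ge-\sqrt{w(I)}$ with conditional probability at least $1-1/j$.
So with probability tending to one
$$
\frac{\sum_{i\in J}Y_i}{\sqrt{w(J)}}\ \ge\ \frac{\widehat T_I-1}{\sqrt{1+1/j}}\ >\ c_j,
$$
by (\ref{hat}) and (\ref{crit}). $\Box$

\subsection*{References}
\begin{description}
\item[] Alon, N. and Spencer, J.H. (2016). {\sl The Probabilistic Method}, 4th ed. Wiley,
Hoboken.
\item[] Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric
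objects by fast multiscale methods. {\sl IEEE Trans. Inform. Theory} {\bf 51}, 2402--2425.
\item[] Backer, J. and Keil, J.M. (2010). The mono- and bichromatic empty rectangle and
square problems in all dimensions. In {\sl LATIN 2010}, 14--25. Springer, Berlin.
\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood
ratio. {\sl Statistica Sinica} {\bf 23}, 409--428.
\item[] Datta, P. and Sen, B. (2018). Optimal inference with a multidimensional multiscale
statistic. arXiv:1806.02194.
\item[] D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative
hypotheses. {\sl Ann. Statist.} {\bf 29}, 124--152.
\item[] Dumitrescu, A. and Jiang, M. (2013). On the largest empty axis-parallel box amidst
$n$ points. {\sl Algorithmica} {\bf 66}, 225--248.
\item[] Efron, B. (1969). Student's $t$-test under symmetry conditions. {\sl J. Amer.
Statist. Assoc.} {\bf 64}, 1278--1302.
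\item[] Enikeeva, F., Munk, A. and Werner, F. (2018). Bump detection in heterogeneous
Gaussian regression. {\sl Bernoulli} {\bf 24}, 1266--1306.
\item[] Ingster, Yu.I. and Suslina, I.A. (2003). {\sl Nonparametric Goodness-of-Fit Testing
Under Gaussian Models.} Springer, New York.
\item[] Kaplan, H., Rubin, N., Sharir, M. and Verbin, E. (2008). Efficient colored orthogonal
range counting. {\sl SIAM J. Comput.} {\bf 38}, 982--1011.
\item[] K\"ohne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of
multiscale scan statistics. arXiv:2506.05112.
\item[] K\"onig, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in
exponential families: Limit theory and statistical consequences. {\sl Ann. Statist.}
{\bf 48}, 655--678.
\item[] Kulldorff, M. (1997). A spatial scan statistic. {\sl Comm. Statist. Theory Methods}
{\bf 26}, 1481--1496.
\item[] Naamad, A., Lee, D.T. and Hsu, W.-L. (1984). On the maximum empty rectangle problem.
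{\sl Discrete Appl. Math.} {\bf 8}, 267--277.
\item[] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic
and fast alternatives. {\sl Electron. J. Statist.} {\bf 10}, 2641--2684.
\item[] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan
statistics. {\sl Ann. Statist.} {\bf 38}, 1010--1033.
\item[] Walther, G. (2022). Tail bounds for empirically standardized sums. arXiv:2109.06371.
\item[] Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample
performance vs.\ asymptotics. {\sl J. R. Stat. Soc. Ser. B} {\bf 84}, 1608--1639. Section
numbers refer to arXiv:2008.06136, version of July 2021.
\end{description}

\end{document}
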